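\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}

\title{Almost Global Following of Uniformly Regular Paths in 3D\\ Using a Reweighted Vector Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
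The standard guiding vector field for a path given as the intersection of two surfaces is exponentially convergent and input-to-state stable (ISS) near the path, but elsewhere it can trap an open set of trajectories. We show that the traps disappear when the two $C^2$ surface functions are multiplied by a common positive weight. The surfaces are unchanged, and so is the vector field in a tube around the path. The path may be bounded or unbounded. We assume only that the two gradients are bounded and uniformly independent where the path-following error is small. With an explicit weight, the error vanishes exponentially for all initial conditions outside countably many Lipschitz surfaces. Within any compact set, the volume of the initial conditions that have not yet reached the tube also decays exponentially. For knotted closed paths, the dimension of the exceptional set is optimal. A larger weight makes the error dynamics almost globally ISS with respect to bounded time-dependent disturbances. Two examples illustrate the results.
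\end{abstract}

\section{Introduction}\label{sec1}

In vector-field-based path following, a robot is steered along a vector field whose integral curves approach a desired path and then travel along it. When the path is the common zero set of two functions on $\R^3$, such a field is built from their gradients \cite{Gon10,YC}. Yao and Cao \cite{YC} analyzed this field for bounded and unbounded paths. Their main theorems concern the exponential decay of the path-following error and its input-to-state stability (ISS). They are local: the initial condition must lie in a tube around the path.

Outside the tube, trajectories may converge to singular points, where the field vanishes. This dichotomy is refined for analytic functions in \cite{YLAC21}, and global convergence to a closed path is shown to be impossible in \cite{YLAC23}. Almost global convergence is known under hypotheses on the singular points. They are assumed to be repulsive in \cite{Gon10}. In the planar result \cite[Corollary 1]{KPC}, they are finite in number and each satisfies a Hessian condition. Such hypotheses can fail even for a circle described by polynomials (Section~\ref{sec5}).

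Other designs avoid the difficulty at a price. The singularity-free field of \cite{YMLC} converges globally, but it needs a parametrization of the path and an additional state. The closest-point field of \cite{RGP}, extended to Lie groups in \cite{BPYG}, converges almost globally, but it is discontinuous where the closest point is not unique. Its recent smooth version for closed curves \cite{GWRY} brings almost every trajectory to a neighborhood of the path, rather than to the path itself. Regarding robustness, almost global ISS was introduced in \cite{Ang}, and the criterion of Angeli and Praly \cite{AP} applies to systems whose equilibria are isolated.

In this paper, we keep the vector field of \cite{YC} and change only the functions that describe the two surfaces. We assume that they are $C^2$, and that their gradients are bounded and uniformly independent where the error is small (Assumption~\ref{as1}). For bounded paths, this follows from the hypotheses of \cite[Theorem 1]{YC}. For unbounded paths, it is the property on which the proof of \cite[Theorem 2]{YC} rests (Remark~\ref{rem1}). We multiply both functions by a weight that equals one on a tube around the path, so the local estimates are retained. Compared with \cite{YC} and the later studies, we obtain the following under this assumption.
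\begin{enumerate}
\item[1)] \textit{Exponential convergence is almost global, for bounded and unbounded paths and for any gains.} The weight is explicit, and the time needed to reach the tube has an exponential tail over every compact set of initial conditions (Theorem~\ref{thm1}). The singular points may be degenerate, non-isolated and unbounded.
\item[2)] \textit{The exceptional set has dimension at most two.} For a knotted closed path, no locally Lipschitz field having the path as an asymptotically stable periodic orbit achieves a smaller dimension (Theorem~\ref{thm2}).
\item[3)] \textit{With a larger weight, ISS is almost global for bounded time-dependent disturbances} (Theorem~\ref{thm3}). For a bounded path and no disturbance, the weight can also be chosen so that the mean error over any compact set decays at the local rate (Corollary~\ref{cor1}).
\end{enumerate}

Several ideas come from earlier work. For smooth compact data, the mere existence of a potential without spurious minima is standard Morse theory \cite{Mil}. Removing such minima by tuning a parameter in a formula goes back to the navigation functions of Koditschek and Rimon \cite{KR}. Combining Lyapunov descent with local instability under disturbances is the approach of \cite{AP}, and invariant cones are a standard tool of hyperbolic dynamics. That knotted invariant sets force further invariant structure is the theme of \cite{SG}.

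Section~\ref{sec2} states the assumption and defines the weight. Section~\ref{sec3} analyzes the resulting field, and Section~\ref{sec4} treats its normalization and perturbation. Examples are given in Section~\ref{sec5} and conclusions in Section~\ref{sec6}.

\section{Problem Formulation}\label{sec2}

We write $\vol$ for Lebesgue measure on $\R^3$, and $\norm{\cdot}$ for Euclidean and operator norms. A subset of $\R^3$ is called \emph{thin} if it is covered by countably many Lipschitz images of subsets of $\R^2$. A thin set has zero volume and Hausdorff dimension at most two. Countable unions of thin sets are thin, and so are their preimages under $C^1$ diffeomorphisms between open sets. A \emph{disturbance} is a bounded, piecewise continuous function $d:[0,\infty)\to\R^3$, and $\norm d_\infty$ is its supremum norm.

Let $\phi_1,\phi_2:\R^3\to\R$ be $C^2$ functions. The desired path
\[
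\cP=\{\xi\in\R^3:\phi_1(\xi)=\phi_2(\xi)=0\}
\]
is taken to be nonempty and connected. Put $n_i=\nabla\phi_i$, $N=(n_1,n_2)$ and $\tau=n_1\times n_2$, and let $e=(\phi_1,\phi_2)^\top$ be the path-following error. Given gains $k_1,k_2>0$, with minimum $k_{\min}$ and maximum $k_{\max}$, let $K=\operatorname{diag}(k_1,k_2)$ and $V=\frac12e^\top Ke$. The vector field of \cite{YC} is
\begin{equation}\label{gvf}
\chi=n_1\times n_2-k_1\phi_1n_1-k_2\phi_2n_2=\tau-\nabla V .
\end{equation}
We refer to the sets $\Xi_\alpha=\{\xi:V(\xi)\le\alpha\}$ as \emph{tubes}. The following assumption is in force throughout.

\begin{assum}[Uniform regularity]\label{as1}
There is $\alpha>0$ such that, on $\Xi_\alpha$, the norms $\norm{n_1}$ and $\norm{n_2}$ are bounded and $\norm\tau$ is bounded away from zero.
\end{assum}

\begin{rem}\label{rem1}
For a bounded path, Assumption~\ref{as1} holds if $\tau\ne0$ on $\cP$ and $\norm e$ is bounded away from zero outside every neighborhood of $\cP$. Both conditions are among the hypotheses of \cite{YC}. For an unbounded path, \cite[Theorem 2]{YC} bounds $\norm\tau$ from below only on $\cP$, and extends the bound to a tube by continuity. This step needs some uniformity, such as uniform continuity of $\tau$. The Appendix shows that otherwise even local exponential convergence can fail. We therefore assume the bound on a tube.
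\end{rem}

On $\Xi_\alpha$, the matrix $KN^\top NK$ has bounded trace and determinant $k_1^2k_2^2\norm\tau^2$. Hence the infimum $\Lambda$ of its smallest eigenvalue is positive. With $\mu=\Lambda/k_{\max}$, which is the local rate in \cite{YC}, we have
\begin{equation}\label{pl}
\norm{\nabla V}^2\ge2\mu V\quad\text{on }\Xi_\alpha .
\end{equation}
Following $-\nabla V$ at unit speed shows that $\dist(\xi,\cP)\le\sqrt{2V(\xi)/\mu}$ on $\Xi_\alpha$. Exponential decay of the error thus implies exponential decay of the distance to $\cP$.

We now define the weight. Fix any $\beta\in(0,\alpha)$ and any point $p\in\cP$, and set
\[
\sigma=\sqrt{2\mu\beta},\quad s_0=\alpha-\beta,\quad s=V-\beta,\quad r=\norm{\xi-p},\quad \nu=\nabla r,\quad \cO=\{V>\beta\}.
\]
Choose $r_0>0$ such that $r\ge r_0$ wherever $V\ge\beta$. Off the path, define a vector $b$ and a matrix $J$, both of class $C^1$, by
\[
b=\frac{\phi_1n_2-\phi_2n_1}{2V},\qquad Jv=v+b\times v .
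\]
Note that $v^\top Jv=\norm v^2$. On the \emph{collar} $\{\beta\le V\le\alpha\}$ we have $\norm{\nabla V}\ge\sigma$, and $\norm J\le M$ for some constant $M\ge1$. Put $L=128M^2$. A $C^2$ function $h:[r_0,\infty)\to\R$ is called \emph{admissible} if
\begin{align}
&h'\ge10\sigma/s_0,\qquad |h''|\le (h')^2/L,\qquad \sigma^2\exp h(r_0)\ge h'(r_0)^2,\label{h1}\\
&h'(r)\ge5\norm{\nabla V}/s\quad\text{at all points where }V\ge\alpha,\label{h2}\\
&h'(r)\ge L\big(\norm{\nabla^2V}/\sigma+1/r_0\big)\quad\text{at all points of the collar}.\label{h3}
\end{align}

\begin{lem}\label{lem1}
Admissible functions exist. If the first and second derivatives of $\phi_1,\phi_2$ are $O(r^{m-1})$ at infinity for some $m\ge1$, then $h(r)=\kappa r^m$ is admissible for all large $\kappa$.
\end{lem}

\begin{proof}
The three lower bounds imposed on $h'$ are bounded on bounded sets. Hence some continuous nondecreasing function $a(r)\ge L$ exceeds all of them. Define $h'$ by
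\[
\frac1{h'(r)}=\int_r^\infty\frac{\exp(r_0-u)}{a(u)}\,du .
\]
Then $h'\ge a$ and $|h''|/(h')^2=|(1/h')'|\le1/L$. It remains to take $h(r_0)$ large.

Under the growth condition, the three lower bounds are at most $Cr^{m-1}$ for $r\ge r_0$. Indeed, $\norm e/s$ is bounded where $V\ge\alpha$, and $e,n_1,n_2$ are bounded on the collar. For $h=\kappa r^m$ we also have $|h''|/(h')^2\le1/(\kappa r_0^m)$, and $\exp(\kappa r_0^m)$ grows faster than $\kappa^2$.
\end{proof}

Fix an admissible $h$ and a $C^2$ function $\Theta$ on $[0,\infty)$ with $\Theta(0)=0$ and $\Theta'\ge1$. Define
\begin{equation}\label{weight}
F=\begin{cases}s^3\exp h(r)&\text{on }\cO,\\0&\text{on }\Xi_\beta,\end{cases}
\qquad W=V+\Theta(F),\qquad \lambda=\sqrt{W/V},
\end{equation}
with $\lambda=1$ on $\cP$. These functions are $C^2$. Moreover $\lambda\ge1$, with equality on $\Xi_\beta=\{W\le\beta\}$. The pair $(\lambda\phi_1,\lambda\phi_2)$ describes the same two surfaces as $(\phi_1,\phi_2)$. The \emph{reweighted field} $\chi_W$ is the field \eqref{gvf} of this pair, with the same gains. It is $C^1$ and equals $\chi$ on $\Xi_\beta$. We study
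\begin{equation}\label{ode}
\dot\xi(t)=\chi_W(\xi(t))+d(t),\qquad \xi(0)=\xi_0 .
\end{equation}
The error $e$ always refers to the original functions.

\section{Analysis of the Vector Field}\label{sec3}

Expanding the cross product gives $\nabla V\times b=\tau$, so $\chi=-J\nabla V$ off $\cP$. Replacing each $\phi_i$ by $\lambda\phi_i$ turns $V$ into $W$. It multiplies both the numerator and the denominator of $b$ by $\lambda^2$, so it leaves $J$ unchanged. Therefore
\begin{equation}\label{grad}
\chi_W=-J\nabla W\ \text{ off }\cP,\qquad \dot W=-\norm{\nabla W}^2+d^\top\nabla W\ \text{ along \eqref{ode}}.
\end{equation}
The singular points of $\chi_W$ are thus the critical points of $W$ in $\cO$.

\subsection{Singular Points}

We treat the functions $\Psi_\epsilon=\epsilon V+F$, $0\le\epsilon\le1$, together. Define an open subset of the collar and a symmetric matrix by
\[
\cN=\{\xi\in\cO:\ \sigma/h'(r)<s<s_0\},\qquad Q=\nu\nu^\top-\frac{I}{4M^2}.
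\]
The next lemma confines the critical points to $\cN$, and shows that each of them repels in the radial direction.

\begin{lem}\label{lem2}
For every $\epsilon\in[0,1]$, the following statements hold.
\begin{enumerate}
\item[(i)] $\norm{\nabla\Psi_\epsilon}\ge\sigma(\epsilon+F/s_0)$ on $\{V\ge\beta\}\setminus\cN$.
\item[(ii)] For every $w$, the closure of $\cN\cap\{F\le w\}$ is a compact subset of $\cO$.
\item[(iii)] At a critical point of $\Psi_\epsilon$ in $\cO$, let $A=-J\nabla^2\Psi_\epsilon$. Then $v^\top QAv>0$ for all $v\ne0$ with $v^\top Qv\ge0$.
\item[(iv)] The critical values of $\Psi_\epsilon$ on $\cO$ form a set of measure zero.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{h1}, the derivatives of $h-2\log h'$ and $h-3\log h'$ are at least $h'/2\ge5\sigma/s_0$. Hence
\begin{equation}\label{growth}
\sigma^2\exp h\ge(h')^2\ \text{ for }r\ge r_0,\qquad \exp h/(h')^3\to\infty\ \text{ as }r\to\infty .
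\end{equation}
On $\cO$ we have
\begin{equation}\label{dpsi}
\nabla\Psi_\epsilon=\frac Fs\,\big(q\nabla V+sh'\nu\big),\qquad q=3+\frac{\epsilon s}{F}.
\end{equation}
Wherever $sh'\ge\sigma$, \eqref{growth} gives $F/s=s^2\exp h\ge1$, and hence $3\le q\le4$.

(i) Where $s=0$, the claim is $\epsilon\norm{\nabla V}\ge\epsilon\sigma$, which holds. If $0<s<s_0$ and $sh'\le\sigma$, then
\[
\norm{\nabla\Psi_\epsilon}\ge(F/s)(q-1)\sigma=\sigma(\epsilon+2F/s).
\]
If $s\ge s_0$, then $sh'\ge10\sigma$, so $q\le4$ and $F\ge s_0$. By \eqref{h2} and \eqref{h1},
\[
\norm{\nabla\Psi_\epsilon}\ge Fh'/5\ge2\sigma F/s_0\ge\sigma(1+F/s_0).
\]

(ii) On $\cN$ we have $F\ge\sigma^3\exp h/(h')^3$. By \eqref{growth}, $r$ is bounded on $\cN\cap\{F\le w\}$. Then $s>\sigma/h'$ is bounded away from zero on this set.

(iii) By (i), the critical point lies in $\cN$, so $3\le q\le4$. By \eqref{dpsi}, $\nabla V=-(sh'/q)\nu$ there. Regarding $h$ as a function of $\xi$, we compute
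\[
\nabla^2\Psi_\epsilon=\frac{qF}s\nabla^2V+\frac{6F}{s^2}\nabla V\nabla V^\top+\frac{3Fh'}s\big(\nabla V\nu^\top+\nu\nabla V^\top\big)+F\big((h')^2\nu\nu^\top+\nabla^2h\big).
\]
Substituting for $\nabla V$ gives
\[
\frac{\nabla^2\Psi_\epsilon}{F(h')^2}=\Big(1-\frac6q+\frac6{q^2}\Big)\nu\nu^\top+\frac{\nabla^2V}{h'\norm{\nabla V}}+\frac{\nabla^2h}{(h')^2}.
\]
The coefficient of $\nu\nu^\top$ lies in $[-1/3,-1/8]$. Since $\norm{\nabla^2h}\le|h''|+h'/r_0$, the last two terms have total norm at most $2/L$, by \eqref{h1} and \eqref{h3}. Therefore
\begin{equation}\label{hess}
\nabla^2\Psi_\epsilon=-\omega(\nu\nu^\top+E),\qquad \omega>0,\qquad \norm E\le\frac{16}L=\frac1{8M^2}.
\end{equation}
Put $y=|\nu^\top v|$. The condition $v^\top Qv\ge0$ means that $\norm v\le2My$. Using $\nu^\top J\nu=1$ and $\norm{JE}\le1/(8M)$, we obtain
\[
\frac{v^\top QAv}{\omega}\ge y^2-\frac{y\norm v}{8M}-\frac{\norm v}{4M^2}\Big(My+\frac{\norm v}{8M}\Big)\ge y^2\Big(1-\frac14-\frac12-\frac18\Big)>0 .
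\]

(iv) Near a critical point, take Cartesian coordinates $(u,z)\in\R\times\R^2$ with the $u$-axis along $\nu$. By \eqref{hess}, $\partial_u^2\Psi_\epsilon\ne0$. So the equation $\partial_u\Psi_\epsilon=0$ locally defines a $C^1$ function $u(z)$. The function $g(z)=\Psi_\epsilon(u(z),z)$ has gradient $\partial_z\Psi_\epsilon(u(z),z)$, so it is $C^2$. Every critical value of $\Psi_\epsilon$ in this neighborhood is a critical value of $g$. The critical values of a $C^2$ function of two variables have measure zero \cite{Mor}, and countably many such neighborhoods cover the critical set.
\end{proof}

\subsection{Extensibility of Solutions}

The set $\{V\ge\alpha,\ W\le w\}$ is compact, because $W\ge s_0^3\exp h(r)$ on it. Consequently $\norm J$ has a finite bound $M_w$ on $\{\beta\le W\le w\}$. The argument of \cite[Lemma 1]{YC} now applies to every initial condition.

\begin{lem}\label{lem3}
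For every disturbance and every $\xi_0\in\R^3$, the solution of \eqref{ode} exists for all $t\ge0$.
\end{lem}

\begin{proof}
By \eqref{grad}, $2\dot W\le-\norm{\nabla W}^2+\norm d^2$. On a bounded interval of existence, $W$ therefore stays below some $w$, and $\norm{\nabla W}^2$ is integrable. The field is bounded on $\Xi_\beta$, and elsewhere along the solution $\norm{\chi_W}\le M_w\norm{\nabla W}$. By the Cauchy--Schwarz inequality, the solution has finite length on the interval, so it can be continued.
\end{proof}

In particular, each map $\xi_0\mapsto\xi(t)$ is a $C^1$ diffeomorphism of $\R^3$ onto an open set.

\subsection{Convergence Results}

We first show that few trajectories linger near the critical points. Given a system and a class of disturbances, call a compact set $\cD$ \emph{leaky at rate $c$} if there is a constant $C$ such that, for every disturbance in the class and all $t_0,t\ge0$:
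\begin{itemize}
\item the states at time $t_0$ whose solutions remain in $\cD$ on $[t_0,t_0+t]$ have volume at most $C\exp(-ct)$;
\item those whose solutions remain in $\cD$ on $[t_0,\infty)$ form a thin set.
\end{itemize}

\begin{lem}\label{lem4}
Let $\epsilon\in[0,1]$, and let $\cU$ be an open set with compact closure in $\cO$. Suppose that the set $\cZ$ of critical points of $\Psi_\epsilon$ in $\cU$ is compact. Then there are a compact set $\cD\subset\cU$ with $\cZ\subset\inte\cD$ and constants $\eta,\Delta,c>0$ with the following properties. For any $C^2$ function $G$ with $\norm{G-\Psi_\epsilon}_{C^2(\cU)}\le\eta$, consider
\[
\dot\xi=-J\nabla G+d,\qquad\norm d_\infty\le\eta,
\]
and put $\cS_G=\{\xi\in\cD:\norm{\nabla G}\le2\eta\}$. Then:
\begin{enumerate}
\item[(i)] $\cD$ is leaky at rate $c$.
\item[(ii)] $\cS_G\subset\inte\cD$. Along any solution arc in $\cD$ from $\cS_G$ to $\partial\cD$, the values of $G$ that do not belong to $G(\cS_G)$ have measure at least $\Delta$.
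\end{enumerate}
\end{lem}

The proof is in the Appendix. The next proposition turns this local information into a global statement.

\begin{prop}\label{prop1}
Let $\beta\le w_-<w_+$ and $0\le d_0<d_1$, and put
\[
\cS=\{\xi:\ w_-\le W\le w_+,\ \norm{\nabla W}\le d_1\}.
\]
Consider \eqref{ode} with $\norm d_\infty\le d_0$. Suppose that there are finitely many disjoint compact sets $\cD_j\subset\{w_-<W<w_+\}$ and constants $c,\Delta>0$ such that:
\begin{enumerate}
\item[(a)] $\cS\subset\bigcup_j\inte\cD_j$;
\item[(b)] each $\cD_j$ is leaky at rate $c$;
\item[(c)] along any solution arc in $\cD_j$ from $\cS$ to $\partial\cD_j$, the values of $W$ that do not belong to $W(\cS)$ have measure at least $\Delta$.
\end{enumerate}
Then both sets $\{W\le w_\pm\}$ are positively invariant. Let $T(\xi_0)$ be the first time at which $W\le w_-$. The points of $\{W\le w_+\}$ with $T=\infty$ form a thin set. For every compact $\cB\subset\{W\le w_+\}$ there are $C,c'>0$, independent of $d$, such that
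\[
\vol\{\xi_0\in\cB:T(\xi_0)>t\}\le C\exp(-c't),\qquad t\ge0 .
\]
\end{prop}

\begin{proof}
Wherever $\norm{\nabla W}>d_1$, \eqref{grad} gives
\begin{equation}\label{descent}
-\dot W\ge(d_1-d_0)\norm{\nabla W}\ge(d_1-d_0)d_1 .
\end{equation}
Hence $W(\xi(t))$ is strictly decreasing near any time at which it takes a value in $[w_-,w_+]\setminus W(\cS)$. Each such value is therefore taken at most once. By (a), this applies to $w_\pm$, which proves the invariance.

Divide $[0,T)$ into alternating \emph{flights} and \emph{stays}, beginning with a flight, possibly of zero length. A flight lasts until the solution meets $\cS$, or until time $T$. A stay begins at a point of $\cS\cap\cD_j$ and lasts until the solution meets $\partial\cD_j$. Fix an integer $n\ge(w_+-w_-)/\Delta$. The sets of values in (c) are disjoint for different stays. So at most $n$ stays are completed, and there are at most $n+1$ flights. By \eqref{descent}, each flight lasts at most
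\[
t_f=\frac{w_+-w_-}{(d_1-d_0)d_1}.
\]

If $T=\infty$, the last stay is infinite. The solution then remains in one $\cD_j$ from some integer time on. By (b), such initial conditions lie in countably many preimages of thin sets, so they form a thin set.

During a flight, $\norm{\dot\xi}\le(M_{w_+}+1)\norm{\nabla W}$. By \eqref{descent}, the length of a flight is at most $(M_{w_+}+1)(w_+-w_-)/(d_1-d_0)$. For $\xi_0\in\cB$, every flight starts in $\cB$ or in some $\cD_j$. Up to time $T$, these solutions therefore remain in a fixed compact set. Let $\ell$ bound $|\operatorname{div}\chi_W|$ on that set, and put
\begin{equation}\label{rate}
R=2+\ell/c,\qquad c'=cR^{-(2n+3)} .
\end{equation}

Let $u_i=tR^{\,i-2n-3}$ for $0\le i\le2n+3$. It suffices to treat $t$ so large that $u_0>t_f$. Then each flight meets at most two of the $2n+3$ intervals $[u_i,u_{i+1}]$. If $T>t$, one of these intervals meets no flight, and the solution remains in a single $\cD_j$ throughout it. By (b), the corresponding states at time $u_i$ have volume at most $C\exp(-c(R-1)u_i)$. By Liouville's formula, the map $\xi_0\mapsto\xi(u_i)$ has Jacobian at least $\exp(-\ell u_i)$ at the initial conditions concerned. Their volume is therefore at most
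\[
C\exp\big((\ell-c(R-1))u_i\big)=C\exp(-cu_i)\le C\exp(-c't).
\]
Summing over $i$ and $j$ completes the proof.
\end{proof}

From now on, $T=T(\xi_0)\in[0,\infty]$ denotes the first time at which the solution lies in $\Xi_\beta$. We can now state the main result.

\begin{thm}\label{thm1}
Let Assumption~\ref{as1} hold, with $\cP$ bounded or unbounded. Take any $\beta\in(0,\alpha)$, any $p\in\cP$ and any admissible $h$. Let $\Theta(w)=w$, so that $\lambda=1$ on $\Xi_\beta$ and
\[
\lambda(\xi)=\Big(1+\frac{(V(\xi)-\beta)^3}{V(\xi)}\exp h(\norm{\xi-p})\Big)^{1/2}\quad\text{elsewhere}.
\]
Then the solutions of \eqref{ode} with $d=0$ have the following properties.
\begin{enumerate}
\item[(i)] For every $\xi_0\in\R^3$ outside a thin set, $T$ is finite and
\begin{equation}\label{exp}
\norm{e(\xi(t))}\le\sqrt{k_{\max}/k_{\min}}\,\norm{e(\xi_0)}\exp(-\mu(t-T)),\qquad t\ge T .
\end{equation}
\item[(ii)] For every compact $\cB\subset\R^3$ there are $C,c>0$ such that
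\begin{equation}\label{tail}
\vol\{\xi_0\in\cB:T(\xi_0)>t\}\le C\exp(-ct),\qquad t\ge0 .
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
Here $W=\Psi_1$. By Lemma~\ref{lem2}(iv), $W$ has arbitrarily large regular values $w_+>\beta$. Fix one. By Lemma~\ref{lem2}(i) and (ii), the closed set
\[
\{\beta\le W\le w_+,\ \norm{\nabla W}\le\sigma/2\}
\]
is a compact subset of $\cO$. The critical points in it form a compact set $\cZ\subset\{\beta<W<w_+\}$. Apply Lemma~\ref{lem4} with $G=\Psi_1$ to a neighborhood $\cU$ of $\cZ$ with compact closure in $\{\beta<W<w_+\}$.

Take $w_-=\beta$ and $d_0=0$. By compactness, $\cS\subset\inte\cD$ when $d_1\in(0,2\eta]$ is small enough. Then $\cS\subset\cS_G$, so Lemma~\ref{lem4} gives conditions (b) and (c) of Proposition~\ref{prop1}. Letting $w_+$ tend to infinity along a sequence, we obtain (ii) and the thinness of $\{T=\infty\}$.

For $t\ge T$ the solution lies in $\Xi_\beta$, where $W=V$ and $\dot V\le-2\mu V$ by \eqref{pl}. Since $V(\xi(T))\le V(\xi_0)$, this gives \eqref{exp}.
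\end{proof}

\begin{rem}
For $\xi_0\in\Xi_\beta$ we have $T=0$. The trajectory is then that of the original field, and \eqref{exp} is the estimate in Theorems 1 and 2 of \cite{YC}. By Lemma~\ref{lem1}, one may take $h=\kappa r^m$ with $\kappa$ large for polynomials of degree at most $m$. When the first and second derivatives are bounded, as for the helix in \cite{YC}, one may take $h=\kappa r$.
\end{rem}

\subsection{Knotted Desired Path}

For a closed path, the exceptional set cannot be empty \cite{YLAC23}. If the path is knotted, it cannot even have dimension less than two, whichever Lipschitz field is used.

\begin{thm}\label{thm2}
Let a nontrivial knot $\cP$ be an asymptotically stable periodic orbit of a locally Lipschitz vector field on $\R^3$. Then the complement $\mathcal X$ of its domain of attraction has positive two-dimensional Hausdorff measure. In particular, for a knotted closed path, the set $\{T=\infty\}$ in Theorem~\ref{thm1} has Hausdorff dimension exactly two.
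\end{thm}

\begin{proof}
Suppose that $\mathcal X$ has zero two-dimensional measure. Take two polygonal loops in $\R^3\setminus\cP$ with a common base point, and let $\mathcal Y$ be their union. The vectors $v$ for which $\mathcal Y+v$ meets a given ball of radius $\rho\le1$ have volume at most $C\rho^2$, where $C$ depends only on $\mathcal Y$. The set $\mathcal X$ can be covered by balls with $\sum\rho_i^2$ arbitrarily small. Hence $\mathcal Y+v$ avoids $\mathcal X$ for almost every $v$. Choose such a $v$ with $\norm v<\dist(\mathcal Y,\cP)$.

Compact subsets of the domain of attraction are attracted uniformly. So the flow carries $\mathcal Y+v$ into a tubular neighborhood $\mathcal T$ of $\cP$ in finite time. By uniqueness of solutions, it never meets $\cP$ on the way. The fundamental group of $\mathcal T\setminus\cP$ is $\mathbb Z^2$, so the commutator of the two loops is null-homotopic in $\R^3\setminus\cP$.

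The group of the knot is therefore abelian, and hence equal to the first homology group of the complement, which is $\mathbb Z$. A tame knot with infinite cyclic group is trivial \cite{Pap}. This is a contradiction.
\end{proof}

\section{Normalization and Perturbation of the Vector Field}\label{sec4}

Away from the singular points, the normalized field $\chi_W/\norm{\chi_W}$ has the same orbits as $\chi_W$. In the setting of Theorem~\ref{thm1}, its trajectories therefore reach $\Xi_\beta$ in finite time, except from a thin set. In the tube they satisfy $\dot V\le-2\mu V/\sup_{\Xi_\beta}\norm\chi$. So exponential convergence remains almost global at unit speed.

We turn to disturbances. By \eqref{pl} and \eqref{grad}, the tube $\Xi_\beta$ is positively invariant whenever $\norm d_\infty<\sigma$. With a suitable $\Theta$, no further smallness is needed for almost every trajectory to reach it.

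\begin{thm}\label{thm3}
Let Assumption~\ref{as1} hold, and let $\beta$, $p$ and $h$ be as in Theorem~\ref{thm1}. There is a function $\Theta$ for which \eqref{ode} has the following properties. The thin sets in them may depend on $d$.
\begin{enumerate}
\item[(i)] Let $\norm d_\infty\le d_0<\sigma$. For every $\xi_0$ outside a thin set, $T$ is finite and, for $t\ge T$,
\[
\norm{e(\xi(t))}\le\sqrt{\frac{k_{\max}}{k_{\min}}}\,\norm{e(\xi_0)}\exp\Big(-\frac\mu2(t-T)\Big)+\frac{\norm d_\infty}{\sqrt{\mu k_{\min}}} .
\]
Moreover, \eqref{tail} holds with constants that depend on $\cB$ and $d_0$, but not on $d$.
\item[(ii)] There is a class $\mathcal K$ function $\gamma$ such that, for every disturbance $d$ and every $\xi_0$ outside a thin set,
\[
\limsup_{t\to\infty}\norm{e(\xi(t))}\le\gamma\Big(\limsup_{t\to\infty}\norm{d(t)}\Big).
\]
\end{enumerate}
If $\cP$ is bounded, one may take $\Theta(w)=\Gamma w$ with any sufficiently large constant $\Gamma$.
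\end{thm}

\begin{proof}
\emph{Choice of $\Theta$.} Let $\cZ$ be the set of critical points of $F=\Psi_0$ in $\cO$. By Lemma~\ref{lem2}, $\cZ\subset\cN$, each set $\cZ\cap\{F\le w\}$ is compact, and $F(\cZ)$ is a closed null subset of $\R$ contained in $(0,\infty)$. So there is a locally finite family of disjoint compact intervals $I_1<I_2<\cdots$ in $(0,\infty)$ whose interiors cover $F(\cZ)$.

Let $\cU_j$ be a neighborhood of $\cZ\cap F^{-1}(I_j)$ with compact closure in $\cN\cap F^{-1}(\inte I_j)$. Lemma~\ref{lem4} with $\epsilon=0$ provides $\cD_j,\eta_j,\Delta_j$ and $c_j$. Choose $\Theta$, with $\Theta(0)=0$ and $\Theta'\ge1$, such that:
\begin{enumerate}
\item[(A)] $\Theta'$ equals a constant $\Gamma_j$ on $I_j$, and $\eta_j\Gamma_j\ge\max\{j\sigma,\norm V_{C^2(\cU_j)}\}$;
\item[(B)] $\Theta$ increases by more than $\alpha$ across each gap between consecutive intervals;
\item[(C)] $\Theta'(F)\norm{\nabla F}\ge\norm{\nabla V}+\sigma(1+F/s_0)$ on $\cN\setminus\bigcup_j\inte\cD_j$.
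\end{enumerate}
This is possible because, apart from constancy on each $I_j$, the conditions hold as soon as $\Theta'$ exceeds a suitable locally bounded function. For (C), note that the points concerned with $F\le w$ lie in a compact subset of $\cO\setminus\cZ$, by Lemma~\ref{lem2}(ii). If $\cP$ is bounded, so are $\Xi_\alpha$ and $\cN$. Then one interval suffices, and any large constant $\Theta'$ will do.

\emph{Consequences.} At each point, $\nabla W=\Theta'(F)\nabla\Psi_\epsilon$ with $\epsilon=1/\Theta'(F)$. So Lemma~\ref{lem2}(i) and (C) give
\begin{equation}\label{steep}
\norm{\nabla W}\ge\sigma(1+F/s_0)\quad\text{on }\{V\ge\beta\}\setminus\textstyle\bigcup_j\inte\cD_j .
\end{equation}
By (B), the intervals $\hat I_j=\Theta(I_j)+[0,\alpha]$ are disjoint and locally finite. They contain the sets $W(\cD_j)$.

On $\cU_j$, $W$ differs by a constant from $\Gamma_jG_j$, where $G_j=F+V/\Gamma_j$. In the time variable $\Gamma_jt$, equation \eqref{ode} becomes $\dot\xi=-J\nabla G_j+d/\Gamma_j$. Suppose that $d_0<d_1\le j\sigma$. By (A), Lemma~\ref{lem4} applies to this system, and the points of $\cD_j$ with $\norm{\nabla W}\le d_1$ belong to $\cS_{G_j}$.

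It follows that Proposition~\ref{prop1} applies to a finite subfamily of the $\cD_j$ in $\{w_-<W<w_+\}$ whenever (a) holds and $d_1\le j\sigma$ for each member. Condition (b) holds with $c=\min_j\Gamma_jc_j$. Condition (c) holds with $\Delta=\min_j\Gamma_j\Delta_j$, because $W(\cS)\cap\hat I_j=W(\cS\cap\cD_j)$.

\emph{Proof of (i).} Take $d_1\in(d_0,\sigma)$, $w_-=\beta$, and an arbitrarily large $w_+\notin\bigcup_j\hat I_j$. By \eqref{steep}, condition (a) holds for the sets $\cD_j$ below the level $w_+$. Proposition~\ref{prop1} gives the claims about $T$. For $t\ge T$, \eqref{pl} and Young's inequality give $\dot V\le-\mu V+\norm d^2/2$. Since $V(\xi(T))\le V(\xi_0)$, the estimate follows.

\emph{Proof of (ii).} Let $d_0$ be any positive integer, and let $d_1=d_0+1$. A bound on $F$ implies a bound on $V$, and hence on $W$. So we can choose $w_-=w_-(d_0)\ge\beta$ with three properties: it lies outside all the $\hat I_j$; it lies above those with $j\sigma<d_1$; and $\sigma(1+F/s_0)>d_1$ wherever $W\ge w_-$. By \eqref{steep}, Proposition~\ref{prop1} applies for arbitrarily large $w_+$. Thus, if $\norm d_\infty\le d_0$, every solution that starts outside a thin set eventually satisfies $V\le W\le w_-(d_0)$.

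Together with the linear bound in (i), this gives a class $\mathcal K$ function $\gamma$ with $\limsup\norm e\le\gamma(\norm d_\infty)$ outside a thin set. Apply this bound from each integer time $k$, and pull the thin sets back to time zero. Outside their union, $\limsup\norm e\le\gamma(\sup_{t\ge k}\norm{d(t)})$ for every $k$. Now let $k\to\infty$.
\end{proof}

\begin{rem}
Part (ii) is the asymptotic gain property of almost global ISS \cite{Ang}. In particular, a vanishing disturbance of any size leaves the convergence almost global. Since the exceptional set depends on $d$, the theorem concerns disturbances that are given functions of time. It does not cover disturbances chosen in response to the state.
\end{rem}

For a bounded path, the delay $T$ need not cost anything in the average rate.

\begin{cor}\label{cor1}
Let Assumption~\ref{as1} hold, let $\cP$ be bounded, and let $h$ be admissible. Take $d=0$ and $\Theta(w)=\Gamma w$. If $\Gamma$ is large enough, then for every compact $\cB\subset\R^3$ there is $C>0$ such that
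\[
\int_{\cB}\norm{e(\xi(t))}\,d\xi_0\le C\exp(-\mu t),\qquad t\ge0 .
\]
\end{cor}

\begin{proof}
We use the proof of Theorem~\ref{thm3}(i), with a single interval $I_1$. Fix $w^*>\alpha+\max I_1$ and take $w_+=\Gamma w^*$. The positively invariant set $\cB_0=\{W\le w_+\}$ lies in the compact set $\{F\le w^*\}$, which does not depend on $\Gamma$. Since $\chi_W$ is affine in $\Gamma$, we have $|\operatorname{div}\chi_W|\le C_1\Gamma$ there, with $C_1$ independent of $\Gamma\ge1$.

In \eqref{rate} we may therefore take $c=\Gamma c_1$, $\ell=C_1\Gamma$ and $n=\lceil w^*/\Delta_1\rceil$. Then $c'$ is a fixed positive multiple of $\Gamma$, so $c'>\mu$ for large $\Gamma$. Hence $\exp(\mu T)$ is integrable over $\cB_0$. For $\xi_0\in\cB_0$ the error stays bounded, and it satisfies \eqref{exp} after time $T$. Thus $\norm{e(\xi(t))}\le C\exp(-\mu(t-T))$ for all $t\ge0$. This proves the claim for $\cB_0$.

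Outside $\cB_0$, \eqref{steep} gives $\dot W\le-\sigma^2$. So the flow at some fixed time maps $\cB$ into $\cB_0$, with Jacobian bounded away from zero. The claim for $\cB$ follows by a change of variables.
\end{proof}

\section{Examples}\label{sec5}

The first example shows that the weight cannot be omitted. With $u=x^2+y^2$, let
\[
\phi_1=z,\qquad\phi_2=z+(u-1)(2u+1).
\]
The desired path is the unit circle. The function $V$ is proper and $\tau\ne0$ on $\cP$, so Assumption~\ref{as1} holds. At the point $(0,0,z^*)$, where $z^*=k_2/(k_1+k_2)$, we have $\nabla V=0$ and
\[
\nabla^2V=\operatorname{diag}\big(2k_2(1-z^*),\,2k_2(1-z^*),\,k_1+k_2\big).
\]
This matrix is positive definite. So for every choice of gains, the original field has a singular point that attracts an open set. After reweighting with $h=\kappa r^4$ and $\kappa$ large, all trajectories outside a thin set converge exponentially to the circle.

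For an unbounded path, let
\[
\phi_1=x+2\sin x,\qquad\phi_2=y,\qquad k_1=k_2=1 .
\]
The desired path is the $z$-axis. Under the original field, $\dot x=-(x+2\sin x)(1+2\cos x)$. Hence no trajectory with $|x(0)|\ge2\pi/3$ converges to the path.

Take $\alpha=2$, $\beta=1/2$ and $p=0$. On $\Xi_2$ we have $|x|<\pi/4$, so Assumption~\ref{as1} holds and $\mu=\sigma=1$. We may take $M^2=10$ and $r_0=1/3$. On the collar, $\norm{\nabla^2V}\le9$, and the right-hand side of \eqref{h2} is at most $20$. Thus $h=\kappa r$ is admissible for every $\kappa\ge1280\cdot12=15360$. The domain of attraction grows from a slab to the complement of a thin set. The threshold is only a sufficient one, and the constants have not been optimized.

\section{Conclusion}\label{sec6}

For a uniformly regular path in 3D, bounded or unbounded, a positive weight on the surface functions turns local exponential convergence and local ISS into their almost global counterparts. The field near the path is unchanged, and no parametrization or additional state is needed. For knotted closed paths, the exceptional set has the least possible dimension. The weights used here are large, and it remains open how mild they can be made when the curvature of the trajectories is limited.

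\appendix
\section{Appendix}

We first prove the local lemma, and then give the example announced in Remark~\ref{rem1}.

\begin{proof}[Proof of Lemma~\ref{lem4}]
We may assume that $\cZ\ne\emptyset$. Write $\Psi=\Psi_\epsilon$, $X=-J\nabla\Psi$ and $X_G=-J\nabla G$. On $\cZ$, the Jacobian $DX$ is the matrix $A$ of Lemma~\ref{lem2}(iii). By compactness, there are $a,\delta>0$ such that the closed $2\delta$-neighborhood of $\cZ$ lies in $\cU\cap\cN$, and
\[
v^\top Q(\xi)DX(\zeta)v\ge4a\norm v^2
\]
whenever $\dist(\xi,\cZ)\le\delta$, $\norm{\zeta-\xi}\le\delta$ and $v^\top Q(\xi)v\ge0$. For small $\eta$ we have $\norm{DX_G-DX}\le a$ on $\cU$. Since $\norm Q\le1$, integration along a segment gives
\begin{equation}\label{cone}
v^\top Q(\xi)\big(X_G(\xi+v)-X_G(\xi)\big)\ge3a\norm v^2
\end{equation}
whenever $\dist(\xi,\cZ)\le\delta$, $\norm v\le\delta$ and $v^\top Q(\xi)v\ge0$.

Let $\cD=\{\xi:\dist(\xi,\cZ)\le2\rho\}$. Since $X=0$ on $\cZ$, we can fix $\rho\le\delta/2$ so small that, for all small $\eta$,
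\begin{equation}\label{slow}
\norm{X_G}\le a\delta,\qquad\norm{DQ}\,(\norm{X_G}+\eta)\le2a\qquad\text{on }\cD .
\end{equation}

(i) Let $\xi$ and $\xi+v$ be solutions, for the same disturbance, that remain in $\cD$ on $[t_0,t_0+t]$. Put $f=v^\top Q(\xi)v$, and suppose that $\norm v<\delta$ and $f>0$ at time $t_0$. The disturbance cancels in $\dot v$. As long as $\norm v\le\delta$ and $f\ge0$, \eqref{cone} and \eqref{slow} give
\[
3a\norm v\le\norm{X_G(\xi+v)-X_G(\xi)}\le2a\delta,\qquad
\dot f\ge(6a-2a)\norm v^2\ge4af .
\]
Thus $\norm v$ cannot reach $\delta$, and $f$ cannot reach zero. Both conditions persist on the whole interval. Since $f\le\delta^2$ at its end,
\begin{equation}\label{fsmall}
f(t_0)\le\delta^2\exp(-4at).
\end{equation}

Cover $\cD$ by finitely many balls of diameter less than $\delta$, on each of which $\nu$ is within $1/8$ of a fixed unit vector $\nu_0$. Take two distinct points of one ball whose solutions remain in $\cD$ on $[t_0,t_0+t]$. Suppose that their difference $v$ satisfies $|\nu_0^\top v|\ge\frac78\norm v$. Then $|\nu^\top v|\ge\frac34\norm v$, so $f(t_0)\ge\frac14\norm v^2$. By \eqref{fsmall}, $\norm v\le2\delta\exp(-2at)$.

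In particular, these points occupy a length of at most $2\delta\exp(-2at)$ on each line parallel to $\nu_0$. Fubini's theorem gives the volume bound with $c=2a$. If the two solutions remain in $\cD$ forever, we must have $|\nu_0^\top v|<\frac78\norm v$. The points of the ball with this property therefore form a Lipschitz graph over a subset of the plane $\nu_0^\perp$, which is a thin set.

(ii) On the shell $\{\rho\le\dist(\cdot,\cZ)\le2\rho\}$ we have $\norm{\nabla\Psi}\ge2g$ for some $g>0$. If $\eta\le g/2$, then $\norm{\nabla G}>g\ge2\eta$ there. Hence $\cS_G$ lies within distance $\rho$ of $\cZ$, and every arc from $\cS_G$ to $\partial\cD$ crosses the shell. In the shell, $-\dot G\ge\norm{\nabla G}^2/2$ and $\norm{\dot\xi}\le2M\norm{\nabla G}$. So a crossing lowers $G$ by at least $2\Delta$, where $\Delta=g\rho/(8M)$.

Finally, $\cS_G\subset\{\xi\in\cD:\norm{\nabla\Psi}\le3\eta\}$, and these compact sets shrink to $\cZ$ as $\eta\to0$. So for small $\eta$, the set $G(\cS_G)$ lies in an arbitrarily small neighborhood of $\Psi(\cZ)$. This set is compact, and it is null by Lemma~\ref{lem2}(iv). Hence $G(\cS_G)$ has measure at most $\Delta$ for small $\eta$, which proves (ii).
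\end{proof}

\begin{rem}
A lower bound for $\norm\tau$ on an unbounded path alone does not give local exponential convergence. Take $k_1=k_2=1$ and
\[
\phi_1=x^3+\exp(-z^2)\arctan u,\qquad u=x\exp(z^2),\qquad\phi_2=y .
\]
The desired path is the $z$-axis, and $\tau=(0,0,1)^\top$ on it. Put
\[
a_1=\partial_x\phi_1=3x^2+\frac1{1+u^2},\qquad
a_2=-\partial_z\phi_1=2z\exp(-z^2)\Big(\arctan u-\frac u{1+u^2}\Big).
\]
The gradients are bounded on every tube, and there are no singular points. Also $|\phi_1|\ge|x|^3$ and $\norm{\nabla V}\ge\max\{3|x|^5,|y|\}$. So the standing assumptions of \cite{YC} and the hypotheses of its Theorem 2 hold.

Consider a trajectory of \eqref{gvf} that starts with $y=0$ and $x,z>0$. Along it, $\dot\phi_1=-(a_1^2+a_2^2)\phi_1$ and $\dot z=a_1+a_2\phi_1\ge a_1$, with $a_1,a_2$ bounded. Suppose that $\phi_1$ decays exponentially. Then $x\to0$. If $z$ were bounded, we would have $a_1\to1$, which is impossible because $\dot z\ge a_1$. So $z\to\infty$ and $a_2\to0$. It follows that $\int_0^ta_1^2$ grows at least linearly, and hence so does $z$.

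On the other hand, $2x\ge\phi_1\ge\phi_1(\xi_0)\exp(-Ct)$ for large $t$. Thus $u\to\infty$ and $a_1\to0$, which contradicts the linear growth of $\int_0^ta_1^2$. So these trajectories do not converge exponentially, however close to the path they start.
\end{rem}

\end{document}
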